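\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Johnson--Lindenstrauss Embeddings of Binary Data in Linear Time, at Every Target Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a linear map can match the guarantee of dense random projection while spending a constant number of operations on each input feature. For binary data we prove that it can. For every $N$ we construct a data-independent random linear map into $O(\eps^{-2}\log N)$ dimensions that preserves all distances among $N$ points of $\{0,1\}^d$ up to a factor $1\pm\eps$, and that is applied with $O(\eps^{-4}d)$ arithmetic operations. The constant in the running time depends on neither $N$ nor $d$, and the target dimension may be as large as a constant fraction of $d$. No regularity condition is needed, so arbitrarily sparse data are covered. The result extends to integer data with bounded entries. The construction feeds the data, a piece at a time, into a short state vector that is repeatedly mixed by permutations and four-dimensional Householder reflections.
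\end{abstract}

\section{Introduction}
The Johnson--Lindenstrauss lemma (JLL) \cite{JL} says that $N$ points of $\R^d$ can be mapped linearly into $O(\eps^{-2}\log N)$ dimensions with every distance preserved up to a factor $1\pm\eps$. Reading a point takes time $d$, and a long line of work has tried to bring the cost of the map down to this level. Lim and Durrant \cite{LD} approached the problem through Ho's random subspace method (RS) \cite{Ho}, which keeps a random subset of the features. They showed that RS preserves the geometry of regular data. For sparse binary data, which are far from regular, they proposed to apply a Householder reflection first, because this takes only linear time. One reflection helps very little on very sparse data, and they left that case open.

Here we settle the question behind their proposal. At any fixed distortion, binary data can be reduced by a linear map, in linear time, to the dimension given by the JLL, whatever their sparsity and however many points there are. We know of no earlier linear map with this property. The main idea is to share the work of densifying among the features. Each feature passes through a long sequence of small reflections, but the features are added into a common short vector, so each reflection serves many of them at once.

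\section{Background and Motivation}
We first recall what is known about RS and about fast random projections. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm, and $x|_S$ is $x$ with the coordinates outside $S$ set to zero. A map $\Phi$ \emph{$\eps$-preserves} $x$ if $|\|\Phi x\|^2-\|x\|^2|\le\eps\|x\|^2$. An \emph{operation} is an addition, subtraction or copy of real numbers, or a multiplication by a stored constant. The letter $C$ and the $O(\cdot)$ notation refer to absolute constants.

\subsection{Random Subspace and Densification}
The regularity of a non-zero vector is $c(x)=d\|x\|_\infty^2/\|x\|^2$. The argument of \cite{LD} shows that RS needs $O(c^2\eps^{-2}\log N)$ features when all differences of data points have regularity at most $c$. Two binary vectors at Hamming distance $s$ have a difference of regularity $d/s$. If they have equal weight, this difference is fixed by the reflection $I-\frac2d\mathbf{1}\mathbf{1}^T$ used in \cite{LD}. Feature hashing also runs in linear time, and also needs a bound on $\|x\|_\infty/\|x\|$ \cite{FKL}.

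\subsection{Fast Random Projection}
Sparse projections use $O(\eps^{-1}\log N)$ operations per non-zero feature \cite{KN}, and their sparsity is nearly optimal \cite{NN}. Ailon and Chazelle \cite{AC} instead densify the input by a randomized Hadamard transform. For the target dimension $k=O(\eps^{-2}\log N)$, Ailon and Liberty \cite{AL} obtain time $O(d\log k)$ when $k\le d^{1/2-\gamma}$, for any fixed $\gamma>0$. Jain et al.\ \cite{Jain} obtain $O(d\log d)$ for $\log N$ up to about $\eps\sqrt d$. Time $O(d\log d)$ is available for all $N$ if the dimension is multiplied by a power of $\log d$ \cite{KW}. The recent $O(d(\log d)^{1-10^{-13}})$ algorithm for the Fourier transform \cite{OAI} speeds up Fourier-based maps, but is still superlinear. Fandina, H{\o}gsgaard and Larsen \cite{FHL} single out the question of $O(d)$ time, and prove a lower bound of order $k\log k$ for a class of algorithms for general real inputs.

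\subsection{Motivation}
Densifying a vector by the Hadamard transform costs $\log d$ operations per feature. We avoid this cost by using a different property of binary data. Define the \emph{dynamic range} of a non-zero vector by
\[
r(x)=\frac{\|x\|_1\|x\|_\infty}{\|x\|^2}.
\]
A difference of binary vectors may have any regularity, but its dynamic range is always $1$. Our maps need only move a sparse vector away from the one magnitude at which new features arrive. They never have to spread it over all the coordinates.

\section{Theory}
Our main result is the first theorem below. It combines the second theorem with the recurrence of Section \ref{sec:rec}. Both proofs are in the Appendix.

\begin{theorem}[Linear Time Bound]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N\ge2$ and $B\ge1$ be integers, let $0<\eps\le1/2$, and let $d\ge(B/\eps)^C$. There is a random linear map $\Phi:\R^d\to\R^k$, with
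\[
k\le C\eps^{-2}\ln N,
\]
that can be sampled in time polynomial in $d$ and applied to a vector with at most $CB^2\eps^{-4}d$ operations. For any fixed $X_1,\dots,X_N\in\{0,1,\dots,B\}^d$, with probability at least $0.9$ we have, for all $i,j$,
\[
(1-\eps)\|X_i-X_j\|^2\le\|\Phi X_i-\Phi X_j\|^2\le(1+\eps)\|X_i-X_j\|^2 .
\]
\end{theorem}

\begin{theorem}[Bounded Range Bound]\label{thm:range}
There is an absolute constant $C$ with the following property. Let $k\le n$, $R\ge1$ and $0<\eps\le1/2$. Put $\Lambda=\max\{C,\,n/k,\,1/\eps,\,\ln R\}$ and suppose $k\ge\Lambda^C$. There is a random linear map $\R^n\to\R^k$ that can be sampled in polynomial time and applied with
\[
O\big(\eps^{-2}n(\ln R+\Lambda^{1/5})\big)
\]
operations. For any fixed set of at most $\exp(\eps^2k/C)$ vectors of dynamic range at most $R$, it $\eps$-preserves all of them with probability at least $1-1/k$.
\end{theorem}

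Taking the data in Theorem \ref{thm:main} to be all binary vectors of weight at most $s$ gives a uniform guarantee.

\begin{corollary}
Let $1\le s\le d$, $0<\eps\le 1/2$ and $d\ge\eps^{-C}$. There is one linear map into $O(\eps^{-2}s\ln(ed/s))$ dimensions, applied with $O(\eps^{-4}d)$ operations, that $\eps$-preserves $X-X'$ for all $X,X'\in\{0,1\}^d$ at Hamming distance at most $s$.
\end{corollary}

\subsection{Discussion of Bounds}
For fixed $\eps$ and $B$, both bounds in Theorem \ref{thm:main} have optimal order. A data-independent map must read most of its inputs. A volume argument, applied to a binary code of constant relative distance, shows that $\Omega(\log N)$ dimensions are needed. The dependence of $k$ on $\eps$ is the same as for dense random projection. The running time counts arithmetic operations, and is linear in $d$ rather than in the number of non-zero features.

Theorem \ref{thm:range} alone does not give linear time, because its cost grows with the compression ratio. We therefore first shorten the data by a factor of order $T$, at a cost independent of $T$. This raises $\ln R$ to $O(T)$, which is exactly what the shorter vectors allow us to pay for.

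Several ingredients are borrowed. Expanders combined with small local transforms appear in Spielman's linear-time codes \cite{Sp} and in the Euclidean sections of \cite{Ind,GLR}. Repeated randomized Hadamard transforms come from \cite{AL}. The splitting of a vector into a sparse head and a randomly signed tail comes from \cite{KW}, and we select columns by the barrier method of \cite{BSS}.

\section{A Recurrence of Small Householder Reflections}\label{sec:rec}
In dimension four, the reflection of \cite{LD} is $I-\frac12\mathbf{1}\mathbf{1}^T$, and all its entries are $\pm\frac12$. For $b$ a power of $4$, its tensor power of order $b$ is symmetric and orthogonal, with entries $\pm b^{-1/2}$. When $b$ divides $n$, we cut the coordinates of $\R^n$ into consecutive \emph{blocks} of size $b$ and write $H_b$ for the map that applies this matrix to every block. It costs $O(n\ln b)$ operations.

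Call a permutation $\pi$ of the coordinates \emph{$b$-expanding} if every set $Z$ of at most $n/b^3$ coordinates has a subset $S$ such that each block contains at most four elements of $S$ and at most four elements of $\pi(Z\setminus S)$.

\begin{lemma}\label{lem:exp}
A uniformly random permutation is $b$-expanding with probability at least $1-3b^7/n^3$.
\end{lemma}
\begin{proof}
Regard coordinate $j$ as an edge of a bipartite multigraph, joining the block of $j$ on the left to the block of $\pi(j)$ on the right. We must assign each edge of $Z$ to an endpoint so that no vertex receives more than four. By Hall's theorem this is possible unless some $v\le n/(4b^3)$ vertices span more than $4v$ edges. For a given $v$ this has probability at most
\[
\binom{2n/b}{v}\binom{bv}{4v}\Big(\frac{bv}{n}\Big)^{4v}\le\Big(\frac{2b^7v^3}{n^3}\Big)^v\le\frac{2b^7}{n^3}\,v^3\,32^{1-v}.
\]
Summing over $v$ gives the claim.
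\end{proof}

We now define the recurrence. Let $D=\lceil2\cdot10^{13}B^2/\eps^2\rceil$, let $256$ divide $n$, and let $nT\ge Dd$. Given $x\in\R^d$, repeat each coordinate $D$ times, divide by $\sqrt D$, and pad with zeros to obtain $y=(y_1,\dots,y_T)$ with $y_t\in\R^n$. With independent uniformly random signed permutation matrices $P_t$, set
\begin{equation}\label{eq:rec}
h_0=0,\qquad z_t=P_th_{t-1},\qquad h_t=H_{256}(z_t+y_t),\qquad \Pi x=h_T .
\end{equation}
This takes $O(nT)$ operations.

\begin{theorem}[Householder Recurrence]\label{thm:rec}
Let $0<\eps\le1/2$, $T\ge D$ and $n\ge10T^4$. Fix at most $\exp(n/T^4)$ non-zero vectors $x\in\mathbb{Z}^d$ with $\|x\|_\infty\le B$. With probability at least $0.99$, each of them is $\eps$-preserved by $\Pi$ and satisfies $r(\Pi x)\le e^{7T}$.
\end{theorem}

\begin{proof}
Put $b=256$ and $\kappa=10^{-6}\eps$. Let $\mathcal X$ be the event that all $T$ permutations are $b$-expanding. By Lemma \ref{lem:exp} it fails with probability less than $10^{-3}$. The main claim is that, for any fixed real $y$ with $\|y\|_\infty\le\kappa$, $\|y\|^2=E$ and $\rho:=E/n\le T^{-4}$,
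\begin{equation}\label{eq:claim}
\Pr\big\{\mathcal X\text{ and }|\|h_T\|^2-E|>\eps E\big\}\le5\rho^{E/2}.
\end{equation}
Let $\tau$ be the first $t$ with $\|h_t\|^2>2E$, or $T$ if there is none. The event $t\le\tau$ is determined before $P_t$ is drawn, and on it $\|z_t\|^2\le2E$. Also $\|h_\tau\|^2\le6E$. All sums below run over $1\le t\le\tau$.

\emph{Step 1: small coordinates.} Let $g$ be an odd function with $|g(a)|\le\min\{|a|,3\}$, applied coordinatewise, and put $\mu=\ln(1/\rho)/(12\kappa)$. Condition on the past. Average over the signs, then use Lemma \ref{lem:tools}(a) of the Appendix and $\cosh u\le1+\frac12u^2e^{|u|}$. This gives
\[
\E\, e^{\mu\ip{g(z_t)}{y_t}}\le\prod_i\E\cosh\big(\mu y_{t,i}\,g(z_{t,i})\big)\le e^{\mu^2\rho^{3/4}\|y_t\|^2}\le e^{\|y_t\|^2},
\]
where the last step uses $\rho^{1/2}\le T^{-2}\le\kappa^2$. By Markov's inequality,
\begin{equation}\label{eq:small}
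\Big|\sum_t\ip{g(z_t)}{y_t}\Big|\le\eps E/10
\end{equation}
except with probability $2e^{E-\mu\eps E/10}\le2\rho^E$. We shall use this for two functions $g$.

\emph{Step 2: collisions.} Call a coordinate of $z_t$ \emph{active} if its modulus is at least $1/b$, and a block \emph{crowded} if it contains two or more active coordinates. At each step there are at most $2b^2E$ active coordinates. Reveal their positions one at a time. Each lands in a block that already holds an active coordinate with conditional probability at most $4b^3\rho$. The total number of crowded blocks is therefore dominated by a binomial variable of mean at most $8b^5\rho TE$. It is at most $E$, except with probability $(8eb^5\rho T)^E\le\rho^{E/2}$.

For the next three steps, assume $\mathcal X$ and the conclusions of Steps 1 and 2.

\emph{Step 3: there are few large coordinates.} Call a coordinate \emph{large} if its modulus is at least $3$, and let $\nu_t$ be the number of large coordinates of $z_t$. Put $\Psi(v)=\sum_i\psi(v_i)$, where
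\[
\psi(a)=\begin{cases}a^2,&|a|\le1,\\ 2-(2-|a|)^2,&1\le|a|\le2,\\ 2,&|a|\ge2.\end{cases}
\]
In a block that is not crowded, all entries of $z_t+y_t$ have modulus at most $2/b$, except perhaps one, say $a$. Every output of the block is then within $1/8$ of $\pm a/16$.

If $|a|\le14$, all outputs have modulus at most $1$. Their $\Psi$ equals the squared norm of the block, so $\Psi$ grows by at least $a^2-\psi(a)$. This is non-negative, and is at least $2$ if $z_t$ has a large coordinate in the block. If $|a|>14$, then $\Psi$ grows from at most $3$ to at least $144$. A crowded block loses at most $2b$ from $\Psi$ and has at most $b$ large coordinates. Hence
\[
\sum_t\big(\Psi(h_t)-\Psi(z_t+y_t)\big)\ge2\sum_t\nu_t-4bE .
\]
Since $\psi'$ is $2$-Lipschitz, $\Psi(z_t+y_t)\ge\Psi(h_{t-1})+\ip{\psi'(z_t)}{y_t}-\|y_t\|^2$. Telescoping, and using (\ref{eq:small}) for $g=\psi'/2$ together with $\Psi(h_\tau)\le6E$, gives $\sum_t\nu_t\le3bE$.

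\emph{Step 4: the large coordinates have small total mass.} Let $m_t$ be the sum of the moduli of the large coordinates of $h_{t-1}$, equivalently of $z_t$. Then $m_1=0$ and $m_{\tau+1}\le2E$. For $2\le t\le\tau$, let $Z$ be the set of large coordinates of $h_{t-1}$. It has size at most $n/b^3$, so we may take $S\subseteq Z$ as in the definition of expansion.

A coordinate in $S$ is an entry of $H_b(z_{t-1}+y_{t-1})$. Its modulus is at most $64$ plus $1/16$ of the large mass of $z_{t-1}$ in its block. For a coordinate in $Z\setminus S$ we use $z_t=H_bh_t-y_t$ instead. Its modulus is at most $64$ plus $1/16$ of the large mass of $h_t$ in the block to which it is sent. Each block is used at most four times in each way, so
\[
m_t\le\tfrac14(m_{t-1}+m_{t+1})+64\nu_t .
\]
Summing gives $\sum_tm_t\le E+128\sum_t\nu_t\le10^5E$.

\emph{Step 5: proof of (\ref{eq:claim}).} Using (\ref{eq:small}) for $g(a)=a\mathbf 1\{|a|<3\}$, we obtain
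\[
\Big|\|h_\tau\|^2-\sum_t\|y_t\|^2\Big|=2\Big|\sum_t\ip{z_t}{y_t}\Big|\le\frac{\eps E}5+2\kappa\sum_tm_t\le\eps E .
\]
In particular $\|h_\tau\|^2\le2E$, so $\tau=T$. This proves (\ref{eq:claim}).

\emph{Step 6: integer vectors.} Let $\|x\|^2=s$. By linearity we may rescale $y$, and $\|y\|_\infty\le\kappa$ holds whenever $E\le20s$.

If $20s\le n/T^4$, take $E=20s$. Since $\|x\|_1\le s$, the number of integer vectors with this value of $s$ is at most $\binom{2d+s}{s}\le(3eTn/s)^s\le\rho^{-2s}$. So (\ref{eq:claim}) covers \emph{all} such vectors, with total failure probability at most $\sum_{s\ge1}5T^{-32s}$.

If $20s>n/T^4$, take $E=n/T^4$. Then (\ref{eq:claim}) is at most $5e^{-2E}$, and a union bound over the given vectors costs at most $5e^{-10}$.

Finally, $\|h_T\|_1\le16^T\|y\|_1$, $\|h_T\|_\infty\le T16^T\|y\|_\infty$ and $r(y)=r(x)\le B$. If $x$ is $\eps$-preserved, then $r(\Pi x)\le2BT\cdot256^T\le e^{7T}$.
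\end{proof}

\emph{Comments on Theorem \ref{thm:rec}.} The bounds in Steps 3 and 4 do not depend on $T$. This is why a fixed number $D$ of copies, and hence a fixed cost per feature, suffices however long the recurrence runs.

\section{Conclusions and Future Work}
We proved that binary data, and integer data with bounded entries, admit Johnson--Lindenstrauss embeddings of optimal dimension in linear time, for any number of points. The absolute constants in our proofs are very large, and we make no claim about practical speed. It would be useful to know whether the recurrence (\ref{eq:rec}) reaches the optimal dimension on its own, which would make the rest of the construction unnecessary. We also do not know whether the factor $B^2$ can be replaced by $\log(2B)$, or how far the factor $\eps^{-4}$ can be lowered.

\appendix
\section{Proofs of Bounds}
Besides the inequalities of Hoeffding and Azuma, we use the following known results. Here $\sigma$ is a vector of independent uniform signs.

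\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \emph{(Negative association \cite{JP}.)} If $(u_i)$ is a uniformly random rearrangement of a fixed non-negative vector, and the functions $f_i$ are non-negative and non-decreasing on $[0,\infty)$, then $\E\prod_if_i(u_i)\le\prod_i\E f_i(u_i)$.
\item[(b)] \emph{(Convex concentration \cite[Theorem 6.10]{BLM}.)} If $F$ is convex and $L$-Lipschitz, then $\Pr\{F(\sigma)>\E F(\sigma)+t\}\le e^{-t^2/(8L^2)}$.
\item[(c)] \emph{(Hanson--Wright \cite{RV}.)} For any square matrix $M$,
\[
\Pr\{|\sigma^TM\sigma-\operatorname{Tr}M|>t\}\le2\exp\Big(-\frac1C\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big\}\Big).
\]
\item[(d)] \emph{(Upper barrier \cite[Lemma 3.3]{BSS}.)} Let $M$ be symmetric, let $u'>u>\lambda_{\max}(M)$, and put $p_u(M)=\operatorname{Tr}(uI-M)^{-1}$. If
\begin{equation}\label{eq:bss}
\frac{v^T(u'I-M)^{-2}v}{p_u(M)-p_{u'}(M)}+v^T(u'I-M)^{-1}v\le1,
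\end{equation}
then $\lambda_{\max}(M+vv^T)<u'$ and $p_{u'}(M+vv^T)\le p_u(M)$.
\end{enumerate}
\end{lemma}

The letter $\Xi$ denotes a diagonal matrix of independent uniform signs. To prove Theorem \ref{thm:range} we first build a matrix that preserves sparse vectors of bounded range. We then precede it by an orthogonal map that extends the guarantee to $\exp(\eps^2k/C)$ arbitrary vectors of bounded range.

\subsection{One Mixing Step}
Let $b$ be a sufficiently large power of $4$, and fix a $b$-expanding permutation matrix $Q$ of order $n$. A \emph{mixing step} is the map $U=H_bQ\Xi$, with fresh signs. Put
\[
\lambda=8/\sqrt b,\qquad\eta=4b^{-1/4},\qquad\theta=2b^2/\sqrt n .
\]
A set of coordinates is \emph{thin} if it has at most four elements in each block. A \emph{marking} of a vector $h$ is a thin set $S$ such that $Q$ sends
\[
\{j\notin S:\ |h_j|>(b^3/n)^{1/2}\}
\]
to a thin set. Every $h$ with $\|h\|\le1$ has a marking, because $Q$ is expanding.

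For $a>0$ let $\omega_a(u)=u^2-(|u|-a)_+^2$, and define
\begin{align*}
\Omega_a(h)&=\sum_j\omega_a(h_j)=\max_{\|w\|_\infty\le a}\big(2\ip hw-\|w\|^2\big),\\
\phi_a(h,S)&=\|h\|^2-\Omega_a(h|_{S^c})=\sum_{j\in S}h_j^2+\sum_{j\notin S}(|h_j|-a)_+^2 .
\end{align*}
The maximum is attained by clipping $h$ to $[-a,a]$. The function $\omega_a$ is $2a$-Lipschitz, $\Omega_a$ increases with $a$, and $\phi_a$ decreases with $a$. The next lemma says that a mixing step moves marked energy to larger magnitudes and unmarked energy to smaller ones.

\begin{lemma}\label{lem:step}
Let $\|h\|\le1$ and let $S$ be a marking of $h$. With probability at least $1-e^{-n/b^4}$, every thin set $S'$ satisfies
\begin{align}
\Omega_a((Uh)|_{S'})&\le\Omega_{\lambda a}(h|_S)+\eta&&\text{for all }a>0,\label{eq:up}\\
\phi_a(Uh,S')&\le\phi_{a/\lambda}(h,S)+\eta&&\text{for all }a\ge\theta.\label{eq:down}
\end{align}
\end{lemma}
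\begin{proof}
Let $\|v\|_*$ be the maximum of $\|v|_{S'}\|$ over thin sets $S'$, and put $\delta=4/\sqrt b$. Write $h|_{S^c}=g+\ell$, where $\ell$ holds the entries of modulus at most $(b^3/n)^{1/2}$. A submatrix of a block of $H_b$ with at most four rows and four columns has norm at most $\delta$. So every $w$ supported on the support of $g$ satisfies
\[
\|Uw\|_*\le\delta\|w\|,\qquad\|Uw\|_\infty\le\delta\|w\|_\infty .
\]
Also $\|U\ell\|_\infty\le\theta/2$. Hoeffding's inequality within each block gives $\E\|U\ell\|_*^2=O(\ln b/b)$. As a function of the signs, $\|U\ell\|_*$ is convex and $(b^3/n)^{1/2}$-Lipschitz. By Lemma \ref{lem:tools}(b), $\|U\ell\|_*\le b^{-1/4}$ with the stated probability. Assume this, and note that $2(\delta+b^{-1/4})\le\eta$.

For (\ref{eq:up}), let $w$ be $(Uh)|_{S'}$ clipped at $a$. Then $\|w\|\le1$, and $\|U^Tw\|_\infty\le\delta a$ because $S'$ is thin. Hence
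\begin{align*}
\Omega_a((Uh)|_{S'})&=2\ip{h|_S}{U^Tw}-\|U^Tw\|^2+2\ip{U(g+\ell)}w\\
&\le\Omega_{\lambda a}(h|_S)+\eta .
\end{align*}
For (\ref{eq:down}), let $w$ be $h|_{S^c}$ clipped at $a/\lambda$. The clipping leaves $\ell$ unchanged, so $\|Uw\|_\infty\le a/2+\theta/2\le a$ and $\|Uw\|_*\le\eta/2$. Hence
\[
\Omega_{a/\lambda}(h|_{S^c})=2\ip{Uh}{Uw}-\|Uw\|^2\le\Omega_a((Uh)|_{(S')^c})+\eta .
\]
Since $\|Uh\|=\|h\|$, this is (\ref{eq:down}).
\end{proof}

\subsection{Sparse Vectors of Bounded Range}
From here to the end of Section \ref{app:range} we are in the setting of Theorem \ref{thm:range}. Thus $\Lambda$ is large, and $k$ exceeds any fixed power of $\Lambda$ that we need. It suffices to prove distortion $O(\eps)$. By padding $n$ and lowering $k$, each by a factor of at most two, we may assume that all block sizes divide the relevant dimensions. Put
\[
R'=R\exp(\Lambda^{1/5}),\qquad\K=\{x:\ \|x\|\le1,\ \|x\|_1\|x\|_\infty\le R'\},
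\]
with the same definition of $\K$ in every dimension. Let $b$ be a power of $4$ in $[\Lambda^{50},4\Lambda^{50}]$, and let $s=\lfloor k/b^6\rfloor$.

\begin{lemma}\label{lem:sparse}
One can sample in polynomial time a $k\times n$ matrix $A$ with unit columns and $\|A\|^2\le8n/k$, which is applied with $O(\eps^{-2}n\ln R')$ operations. With probability at least $1-k^{-2}$, every $s$-sparse $x\in\K$ satisfies $|\|Ax\|^2-\|x\|^2|=O(\eps)$.
\end{lemma}
\begin{proof}
Let $q$ be a power of $4$ in $[4/\eps^2,16/\eps^2]$. Cut each block of $\R^k$ into \emph{groups} of $q$ coordinates. Draw $Q$ at random and assume that it is $b$-expanding, as Lemma \ref{lem:exp} allows. Put
\[
J=\lceil2qn/k\rceil=O(\Lambda^3),\qquad m=\Big\lceil\frac{\ln(4R'/\eps^2)}{\ln(1/\lambda)}\Big\rceil=O(\Lambda).
\]
For $y=(y_1,\dots,y_J)\in(\R^k)^J$, set $z_1=0$ and $h_j=z_j+y_j$, and obtain $z_{j+1}$ from $h_j$ by $m$ mixing steps in $\R^k$. Write $\mathcal Ty=h_J$. The map $\mathcal T$ consists of $J$ orthogonal matrices placed side by side, so $\|\mathcal T\|^2=J$. It costs $O(Jkm\ln b)=O(\eps^{-2}n\ln R')$ operations.

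Let $\mathcal Y$ be the set of $qs$-sparse $y\in\K$ whose entries have constant modulus on each group. We first show that $\mathcal T$ changes squared norms on $\mathcal Y$ by $O(\eps)$.

\emph{A single vector.} Fix a non-zero element of $\mathcal Y$ and multiply it by $\sqrt E$, where $E=1/J$. Call the result $y$. All states then have norm at most $1$. Choose a marking of the state before each mixing step, and let $S_j$ be the marking of $h_j$, choosing one for $h_J$ as well. Except with probability $Jme^{-k/b^4}$, the conclusion of Lemma \ref{lem:step} holds at every step. Put
\[
\xi=\eps^2E,\qquad a=\xi/\|y\|_1,\qquad\bar a=a+\|y\|_\infty .
\]
Our choice of parameters gives
\[
a\ge\frac{\eps^2}{\sqrt{Jqs}}\ge\frac{2b^2}{\sqrt k},\qquad 2\bar a\lambda^m\le a,\qquad Jm\eta\le\xi .
\]
Each group contains at most four marked coordinates, so $\sum_j\|y_j|_{S_j}\|^2\le4E/q\le\xi$. Define
\[
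\Delta_1=\sum_j(\Omega_{\bar a}-\Omega_a)(z_j|_{S_j}),\qquad\Delta_2=\sum_j(\Omega_{\bar a}-\Omega_a)(z_j|_{S_j^c}).
\]
We have $\omega_{\bar a}(u)-\omega_a(u)=\omega_{\bar a-a}((|u|-a)_+)$. Testing the variational formula with $w=t|v|$ therefore gives, for $|v|\le\|y\|_\infty$ and $0<t\le1$,
\begin{equation}\label{eq:point}
2|uv|\le2a|v|+t^{-1}\big(\omega_{\bar a}(u)-\omega_a(u)\big)+tv^2 .
\end{equation}

Consider first the marked coordinates. Applying (\ref{eq:up}) $m$ times,
\[
\Omega_{\bar a}(z_{j+1}|_{S_{j+1}})\le\Omega_a(h_j|_{S_j})+m\eta\le\Omega_a(z_j|_{S_j})+2a\|y_j\|_1+m\eta .
\]
Summing gives $\Delta_1\le3\xi$. By (\ref{eq:point}) with $t=1$, we get $2\sum_j|\ip{z_j|_{S_j}}{y_j}|\le6\xi$.

For the unmarked coordinates, apply (\ref{eq:down}) $m$ times and use $\|y\|_\infty\le\bar a$:
\begin{align*}
\phi_a(z_{j+1},S_{j+1})&\le\phi_{2\bar a}(h_j,S_j)+m\eta,\\
0\le\phi_{2\bar a}(h_j,S_j)&\le\phi_{\bar a}(z_j,S_j)+2\ip{z_j|_{S_j}}{y_j}+\|y_j|_{S_j}\|^2 .
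\end{align*}
Since $\Delta_2=\sum_j(\phi_a-\phi_{\bar a})(z_j,S_j)$ and $z_1=0$, summing gives $\Delta_2\le8\xi$. By (\ref{eq:point}) with $t=\eps$, we get $2\sum_j|\ip{z_j|_{S_j^c}}{y_j}|\le2\xi+9\eps E$. Altogether,
\[
\big|\|\mathcal Ty\|^2-\|y\|^2\big|=2\Big|\sum_j\ip{z_j}{y_j}\Big|\le17\eps E .
\]

\emph{All of $\mathcal Y$.} The set $\mathcal Y$ contains an $(\eps/J)$-net of itself of size at most $\binom{Jk}{qs}(3J/\eps)^{qs}\le e^{k/b^5}$. A union bound, together with $\|\mathcal T\|^2=J$, gives error $O(\eps)$ on all of $\mathcal Y$ with the required probability.

\emph{Choosing the columns.} The columns of $H_q$ on $\R^{Jk}$ form an orthonormal basis, and each is supported on one group, with constant modulus there. Call their images under $\mathcal T$ \emph{candidates}. The candidates are unit vectors $v$, and the average of $vv^T$ over them is $I/k$.

We pick $n$ candidates from distinct groups, keeping the sum $M$ of their outer products. Start with $M=0$ and $u=4$, and raise $u$ by $4/k$ at each pick. Suppose $p_u(M)\le k/4$. Since
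\[
p_u(M)-p_{u'}(M)\ge(u'-u)\operatorname{Tr}(u'I-M)^{-2},
\]
the left side of (\ref{eq:bss}) has average at most $1/2$ over all candidates. There are at least $2n$ groups, so at least half of the candidates are still available, and one of these satisfies (\ref{eq:bss}). By Lemma \ref{lem:tools}(d) we can continue, and at the end $\|M\|\le4+4n/k$.

Let $A$ have the chosen columns. Then $Ax=\mathcal Ty$, where $y$ consists of $q$ signed copies of each $x_i/\sqrt q$. If $x\in\K$ is $s$-sparse, then $y\in\mathcal Y$ and $\|y\|=\|x\|$.
\end{proof}

\subsection{Random Signs on a Regular Vector}
\begin{lemma}\label{lem:sign}
Let $M$ be a matrix with $\|M\|^2\le K$ whose columns have squared norms $1+O(\eps)$. Fix $f$ and $w$ with $\|f\|,\|w\|\le1$ and $\|f\|_\infty^2\le1/\nu$. Except with probability $8\exp(-\eps^2\nu/(CK))$,
\[
\big|\ip{M\Xi f}{M\Xi w}-\ip fw\big|\le C\eps\,(1+\|M\Xi w\|).
\]
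\end{lemma}
\begin{proof}
For fixed $u$ and $v$, the product $\ip{M\Xi u}{M\Xi v}$ is a quadratic form in the signs, with matrix $\operatorname{diag}(u)M^TM\operatorname{diag}(v)$. This matrix has trace $\ip uv+O(\eps\|u\|\|v\|)$, operator norm at most $K\|u\|_\infty\|v\|_\infty$, and Frobenius norm $O(\sqrt K\|u\|_\infty\|v\|)$.

Let $Z=\{j:|w_j|>1/(\eps\sqrt\nu)\}$. Write $f_1,w_1$ for the restrictions to $Z$, and $f_2,w_2$ for the restrictions to its complement. Since $|Z|\le\eps^2\nu$, we have $\|f_1\|\le\eps$. Lemma \ref{lem:tools}(c), with $t=\eps^2$, $1$ and $\eps$ respectively, gives
\begin{gather*}
\|M\Xi f_1\|=O(\eps),\qquad\|M\Xi w_2\|=O(1),\\
\ip{M\Xi f_2}{M\Xi w_2}=\ip{f_2}{w_2}+O(\eps).
\end{gather*}
Conditionally on the signs in $Z$, Hoeffding's inequality gives
\[
|\ip{M\Xi f_2}{M\Xi w_1}|\le\eps\|M\Xi w_1\|\le\eps\big(\|M\Xi w\|+\|M\Xi w_2\|\big).
\]
Each of these four bounds fails with probability at most $2\exp(-\eps^2\nu/(CK))$. The remaining terms, $\ip{M\Xi f_1}{M\Xi w}$ and $\ip{f_1}{w_1}$, are bounded by Cauchy--Schwarz.
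\end{proof}

\emph{Comment.} If $\|z\|\le1$ and $|\|Mz\|^2-\|z\|^2|\le C\eps(1+\|Mz\|)$, then $\|Mz\|=O(1)$, and so the error is $O(\eps)$. We use this without further mention.

\subsection{A Densifying Round}
Let $b_1$ be a power of $4$ in $[\Lambda^{1/100},4\Lambda^{1/100}]$. Put $b_2=4b_1^4$ and $s_1=\lfloor n/\Lambda^{320}\rfloor$. In this subsection, mixing steps act on $\R^n$ with a fixed $b_1$-expanding permutation, and $\lambda,\eta,\theta$ refer to $b_1$. There is an absolute constant $m_1$ such that $\lambda^{m_1}\sqrt{n/s_1}\le\eta$ for all large $\Lambda$.

A \emph{round} $W$ consists of $2m_1$ mixing steps followed by $H_{b_2}P$, where $P$ is a uniformly random signed permutation. We call these $2m_1+1$ factors its \emph{layers}.

\begin{lemma}\label{lem:round}
Fix $u\in\R^n$. With probability at least $1-\exp(-n/b_1^{17})$ we can write $Wu=v+f+g$, where
\[
\|f\|\le\|u\|,\qquad\|f\|_\infty\le20\|u\|/\sqrt n,\qquad\|g\|\le\|u\|/2 .
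\]
The vectors $f$ and $g$ are obtained from $u$ by applying the layers of $W$ and setting some coordinates to zero along the way. The vector $v$ is a sum, over the layers, of the image of an $s_1$-sparse vector under that layer and all later ones.
\end{lemma}
\begin{proof}
Assume $\|u\|=1$ and put $a=s_1^{-1/2}$. Before each layer, delete the entries of modulus greater than $a$. There are at most $s_1$ of them, and the images of the deleted parts make up $v$. Let $h_t$ be what remains after $t$ mixing steps and the following deletion, and let $S_t$ be a marking of $h_t$. Assume the conclusion of Lemma \ref{lem:step} at every step. Deleting entries increases neither $\Omega$ nor $\phi$.

Since $\|h_{m_1}\|_\infty\le a$, inequality (\ref{eq:up}) gives
\[
\phi_a(h_{m_1},S_{m_1})=\Omega_a(h_{m_1}|_{S_{m_1}})\le2\lambda^{m_1}a\|h_0\|_1+m_1\eta\le(m_1+2)\eta .
\]
As $\theta/\lambda^{m_1}\ge a$, inequality (\ref{eq:down}) then gives
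\[
\phi_\theta(h_{2m_1},S_{2m_1})\le(2m_1+2)\eta\le1/64 .
\]
So $h_{2m_1}$ is within $1/8$ of its clipping $w$ at level $\theta$. Here $\|w\|\le1$ and $\|w\|_\infty^2\le b_2/n$.

Let $z=H_{b_2}Pw$. The squared norm of a block of $Pw$ has second moment at most $2(b_2/n)^2$, so $\E z_i^4\le6/n^2$. Put $\zeta=\sum_i(|z_i|-10/\sqrt n)_+^2$. From $(|z_i|-t)_+\le z_i^2/(4t)$ we get $\E\zeta\le6/1600<1/128$. Exchanging two coordinates of $Pw$, or changing their signs, affects at most two blocks and changes $\zeta$ by at most $2b_2^2/n$. By Azuma's inequality, $\zeta\le1/64$ except with probability $\exp(-n/(Cb_2^4))$.

Hence $H_{b_2}Ph_{2m_1}$ is within $1/4$ of the cube $[-10/\sqrt n,10/\sqrt n]^n$. Let $f$ hold its entries of modulus at most $20/\sqrt n$, and let $g$ hold the others. Then $\|g\|\le1/2$. The failure probabilities add up to at most $\exp(-n/b_1^{17})$.
\end{proof}

\subsection{Proof of Bounded Range Bound}\label{app:range}
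Let $L=4b_1^{17}=O(\Lambda^{0.17})$ and $K=8n/k$. Draw the matrix $A$ of Lemma \ref{lem:sparse} and the permutation for the rounds, and assume that both have their stated properties. Take independent rounds $W_1,\dots,W_L$ and sign matrices $\Xi_0,\dots,\Xi_L$. Put
\[
O_i=\Xi_LW_L\cdots\Xi_{i+1}W_{i+1},\qquad O_L=I,\qquad\tilde A=A\Xi_0 .
\]
Our map is $\tilde AO_0$. The rounds cost $O(nL\ln\Lambda)$ operations, so the total cost is as claimed. Write
\[
G(u,v)=\ip{\tilde Au}{\tilde Av}-\ip uv,
\]
so that $|G(u,v)|\le K\|u\|\|v\|$.

\emph{Step 1: a weak guarantee.} Fix $x\in\K$. Write $x=h+f$, where $h$ holds the $s$ entries of largest modulus, so that $\|f\|_\infty^2\le1/s$. Then
\[
G(x,x)=G(h,h)+2G(f,x)-G(f,f).
\]
Lemma \ref{lem:sparse} bounds the first term, and Lemma \ref{lem:sign} with $\nu=s$ bounds the other two. Thus $|G(x,x)|=O(\eps)$, except with probability $\exp(-n/\Lambda^{310})$ over $\Xi_0$.

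\emph{Step 2: one event for all inputs.} Let $\Gamma$ be the product, over the layers of all the rounds, of the square root of the block size. It bounds the factor by which these layers, with any deletions between them, can increase an $\ell_1$ or $\ell_\infty$ norm. Since $\ln\Gamma=O(L\ln\Lambda)$, we have
\begin{equation}\label{eq:growth}
(L+2)^2\Gamma^2R\le R' .
\end{equation}
In particular, every column of every $O_i$ lies in $\K$.

Let $\mathcal V$ be the set of outputs obtained by starting from zero and adding an $s_1$-sparse vector before each layer of $O_0$. There are at most $\Lambda$ layers. So $\mathcal V$ is a union of at most $\binom n{s_1}^\Lambda$ subspaces of dimension at most $\Lambda s_1$. The set $\mathcal V\cap\K$ therefore contains an $(\eps/K)$-net of itself of size at most $\exp(\Lambda^2s_1)\le\exp(n/\Lambda^{318})$.

This net and the columns of the $O_i$ are independent of $\Xi_0$. By Step 1, the following event $\mathcal G$ has probability at least $1-k^{-2}$:
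\begin{itemize}
\item $|G(v,v)|=O(\eps)$ for every $v\in\mathcal V\cap\K$;
\item all columns of all the matrices $\tilde AO_i$ have squared norms $1+O(\eps)$.
\end{itemize}

\emph{Step 3: decomposing an input.} Fix a unit vector $x$ with $r(x)\le R$, and put $u_0=x$. Call round $i$ \emph{successful} if the construction of Lemma \ref{lem:round} yields a decomposition $W_iu_{i-1}=v_i+f_i+g_i$ as stated there. In that case put $\alpha_i=\|u_{i-1}\|$. Otherwise put $\alpha_i=0$, $v_i=f_i=0$ and $g_i=W_iu_{i-1}$. In both cases set $u_i=\Xi_ig_i$.

Every success at least halves the norm, so $\sum_i\alpha_i\le2$. The probability that $L/2$ or more rounds fail is at most $2^Le^{-2n}\le e^{-n}$. Outside this event, $\|u_L\|\le2^{-L/2}\le\eps/K$. Define
\[
Y=O_0x,\qquad F_i=O_i\Xi_if_i,\qquad F=\sum_iF_i,\qquad V=\sum_iO_i\Xi_iv_i .
\]
Then $V\in\mathcal V$ and $V=Y-F-u_L$, so $\|V\|\le4$. Each of $Y$, $F_i$ and $u_L$ comes from $x$ by applying the layers and signs, with deletions. By (\ref{eq:growth}), it follows that $V/4\in\K$. Therefore, on $\mathcal G$,
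\begin{equation}\label{eq:head}
|G(Y-F,Y-F)|=|G(V+u_L,V+u_L)|=O(\eps).
\end{equation}

\emph{Step 4: the regular pieces.} Fix $i$, and condition on all the randomness except $\Xi_i$. This determines $f_i$, $\alpha_i$ and $M=\tilde AO_i$. Suppose that $\alpha_i>0$ and that $M$ satisfies the column condition in $\mathcal G$. Let $Z$ be either $Y$, or $F_j/\alpha_j$ for some $j\le i$ with $\alpha_j>0$. In each case $Z=O_i\Xi_iw$, where $\|w\|\le1$ and $w$ does not depend on $\Xi_i$. Lemma \ref{lem:sign}, with $f=f_i/\alpha_i$ and $\nu=n/400$, gives
\[
|G(F_i,Z)|\le C\eps\alpha_i(1+\|\tilde AZ\|)
\]
except with probability $8\exp(-\eps^2k/C)$. There are at most $2L^2$ such inequalities. Suppose they all hold. The case $j=i$ gives $\|\tilde AF_i\|=O(\alpha_i)$, and hence $|G(F_i,F_j)|=O(\eps\alpha_i\alpha_j)$ for all $i,j$. Summing,
\[
|G(F,F)|=O(\eps),\qquad|G(F,Y)|\le C\eps(1+\|\tilde AY\|).
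\]
Now use (\ref{eq:head}) and the identity
\[
G(Y,Y)=G(Y-F,Y-F)+2G(F,Y)-G(F,F)
\]
to conclude that $|\|\tilde AO_0x\|^2-1|=O(\eps)$.

Thus the probability that $\mathcal G$ holds and $x$ is not $O(\eps)$-preserved is at most $e^{-n}+16L^2\exp(-\eps^2k/C)$. Since $\eps^2k$ exceeds both $\sqrt k$ and a large power of $\Lambda$, a union bound over the given vectors proves the theorem, after enlarging $C$. \qed

\subsection{Proof of Linear Time Bound}
We compose a bounded number of independent maps, each of which $\eps$-preserves the current images of the fewer than $N^2$ non-zero differences. Dividing $\eps$ by an absolute constant then gives the theorem.

Let $k_0=\lceil C_1\eps^{-2}\ln N\rceil$, with $C_1$ large. If $k_0\ge d$, use the identity. Otherwise let $\gamma=1/(6C_2)$, where $C_2$ is the constant of Theorem \ref{thm:range}. The size condition of that theorem holds whenever its target dimension is at least $d^{1/3}$ and $\Lambda\le d^{2\gamma}$. The hypothesis $d\ge(B/\eps)^C$ lets us assume that $d$ is large and $B/\eps\le d^\gamma$. Put
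\[
k_1=\max\{k_0,\lceil d^{1-\gamma}\rceil\},\qquad T=\lfloor(d/k_1)^{1/5}\rfloor,
\]
and let $D=O(B^2/\eps^2)$ be as in Section \ref{sec:rec}. We first reduce to dimension $k_1$.

If $T<D$, apply Theorem \ref{thm:range} directly, with $R=B$. Here $\ln R+\Lambda^{1/5}=O(D)$, so the cost is $O(\eps^{-2}Dd)$.

If $T\ge D$, let $n$ be the least multiple of $256$ with $n\ge Dd/T$. Then $n\le2d$ and
\[
n/T^4\ge Dk_1\ge\max\{10,\,2\ln N\}.
\]
So Theorem \ref{thm:rec} reduces the data to dimension $n$, at cost $O(Dd)$. Next apply Theorem \ref{thm:range} with $R=e^{7T}$ and target dimension $k_1$. Now $\ln R+\Lambda^{1/5}=O(T)$, so this costs
\[
O(\eps^{-2}nT)=O(\eps^{-2}Dd)=O(B^2\eps^{-4}d).
\]

If $k_1=k_0$ we are done. Otherwise the current dimension is $\lceil d^{1-\gamma}\rceil$, and every non-zero vector has dynamic range at most $d$. Apply Theorem \ref{thm:range} with $R=d$ a further $O(1/\gamma)$ times, reducing by a factor of at most $d^\gamma$ each time, until the dimension is $\max\{k_0,\lceil d^{1/3}\rceil\}$. Each application costs
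\[
O\big(\eps^{-2}d^{1-\gamma}(\ln d+d^{\gamma/5})\big)=O(\eps^{-2}d).
\]
If the dimension still exceeds $k_0$, finish with a dense random sign matrix \cite{Ach}. This costs $O(d^{2/3})$ operations and fails with probability at most $0.01$.

The total failure probability is at most $0.02+O(d^{-1/3})\le0.1$. \qed

\end{document}
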